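# Fine-Grained Regret Lower Bounds for Q-Learning with Action Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of action elimination in model-free reinforcement learning for episodic tabular Markov decision processes. Zhang, Zheng and Xue found gaps in the analysis of the AMB algorithm and proposed two repairs, ULCB-Hoeffding and Refined AMB. The fine-grained regret bounds of both repairs carry a factor $H^5$, where $H$ is the horizon. We prove that this factor cannot be lowered in either gap-dependent term, for any step sizes and any bonuses that cover the Hoeffding radius. For the published tuning, we give sharper upper bounds that track how the gaps are spread over the steps, together with matching examples. The worst-case regret of both algorithms is $\Theta(\min\{T,\sqrt{H^6SAT\log(SAT)}\})$, which refutes the worst-case bound stated for ULCB-Hoeffding by a factor of $H$. Finally, we show that a repair was necessary: the original AMB can discard an optimal action and suffer nearly linear regret.

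## 1 Introduction

Model-free reinforcement learning (RL) estimates value functions without storing a transition model. We consider an episodic tabular Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes, or $T=HK$ steps. Throughout, $\iota=\log(2SAT^2)$.

Xu et al. (2021) introduced Adaptive Multi-step Bootstrap (AMB) to obtain regret bounds in terms of the individual suboptimality gaps $\Delta_h(s,a)$. AMB keeps a confidence interval for every action, discards dominated actions, and plays the remaining action with the widest interval. Zhang et al. (2026a) observed that AMB truncates its estimates in a way that its analysis does not cover. They proposed ULCB-Hoeffding and Refined AMB, and bounded the expected regret of both by

$$
O\Bigg(\sum_{h=1}^H\sum_{\Delta_h(s,a)>0}\frac{H^5\iota}{\Delta_h(s,a)}+\frac{H^5Z\iota}{\Delta_{\min}}+SAH^3\Bigg).\tag{1}
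$$

Here $Z$ counts the optimal state-action-step triples for ULCB-Hoeffding, and only the non-unique ones for Refined AMB. Their Theorem 4.1 also states a worst-case bound $O(\sqrt{H^4SAT\iota})$ for ULCB-Hoeffding.

Known lower bounds leave a wide margin. The bound of Xu et al. (2021) for the second term of (1) has no power of $H$. For the first term, Chen et al. (2025) prove that $H^2$ is necessary, and that a model-based algorithm attains it up to logarithms. A later variance-aware model-free bound still has $H^5$ when variances are large (Zhang et al., 2026b). This leads to the following question:

> *How much of the factor $H^5$ can better analysis or better tuning remove, and did AMB need to be changed at all?*

A lower bound must keep the intervals wide at most steps simultaneously, although one elimination narrows the intervals at earlier steps. It must also handle step sizes that permit much smaller bonuses. A counterexample for AMB must make a rare estimation error persist long enough to affect an earlier step.

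Our contributions are as follows.

**The Factor $H^5$ Is Necessary.** Each gap-dependent term of (1) is attained by both algorithms, for all step sizes and all bonuses that cover the Hoeffding radius (Theorem 3.1). The worst-case regret is of order $\sqrt{H^6SAT\iota}$ for large $T$, so Theorem 4.1 of Zhang et al. (2026a) is false (Theorem 3.2).

**Matching Step-Wise Bounds.** For the published tuning, we replace the two terms of (1) by smaller ones and show that each is attained for every profile of step-wise parameters (Theorems 3.3 and 3.4).

**A Counterexample for AMB.** On an MDP of size polylogarithmic in $K$, the original AMB has regret $\Omega(K/\log^6K)$ with probability tending to one (Theorem 4.1). The main theorem of Xu et al. (2021) therefore fails for the algorithm as published.

**Technical Novelty.** (a) We bound interval widths from below by a slowly decreasing barrier. An action stays wide either because its bonus is large or because its estimate rests on old targets. (b) We show that truncation and widest-interval selection together preserve a lucky overestimate, because the overestimated action stops being played.

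## 2 Preliminaries

We assume $S,A,H\ge2$ and write $[n]=\{1,\dots,n\}$. The letter $c$ denotes positive universal constants.

**MDPs and Regret.** Rewards $r_h(s,a)\in[0,1]$ are deterministic, and transitions may depend on the step $h$. Our upper bounds allow adversarial initial states, while our examples use i.i.d. ones. Let $V_h^\star$ and $Q_h^\star$ be the optimal value functions, and let $\pi^k$ be the policy in episode $k$. The regret is $\mathrm{Regret}(T)=\sum_k(V_1^\star-V_1^{\pi^k})(s_1^k)$.

**Suboptimality Gaps.** Let $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. Let $\Delta_{\min,h}$ be the least positive gap at step $h$, or $\infty$ if there is none, and let $\Delta_{\min}=\min_h\Delta_{\min,h}$. The Bellman equations give

$$
\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{k,h}\Delta_h(s_h^k,a_h^k).\tag{2}
$$

Put $G_h=\sum_{(s,a):\Delta_h(s,a)>0}1/\Delta_h(s,a)$. For ULCB-Hoeffding, $Z_h$ is the number of optimal pairs $(s,a)$ at step $h$. For Refined AMB, it counts only those whose state has at least two optimal actions. Thus $Z=\sum_hZ_h$.

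**The Algorithms.** Initially $\overline Q=\overline V=H$ and $\underline Q=\underline V=0$, and every candidate set $\mathcal A_h(s)$ is the full action set $\mathcal A$. Estimates at step $H+1$ are zero. (The AMB pseudocode in Zhang et al. (2026a) prints $\overline V^1=0$. We read this as a misprint, since their analysis needs $\overline V^1\ge V^\star$.) A superscript $k$ refers to the start of episode $k$. The *widths* are

$$
W=\overline Q-\underline Q,\qquad U=\overline V-\underline V.
$$

Episode $k$ proceeds as follows.

1. At each step $h$, play an action of $\mathcal A_h^k(s_h^k)$ that maximizes $W_h^k(s_h^k,\cdot)$.

2. In ULCB-Hoeffding, every visit $(k,h)$ is an *update*. In Refined AMB, a visit is an update when $|\mathcal A_h^k(s_h^k)|>1$. For an update $(k,h)$, let $h'$ be the step of the next update in the episode, or $H+1$ if there is none. Let $R$ be the total reward at steps $h,\dots,h'-1$. If this is the $n$-th update of $(s_h^k,a_h^k,h)$, set
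$$
\begin{aligned}
\overline Q&\leftarrow(1-\eta_n)\overline Q+\eta_n\big[R+\overline V_{h'}^k(s_{h'}^k)+b_n\big],\\
\underline Q&\leftarrow(1-\eta_n)\underline Q+\eta_n\big[R+\underline V_{h'}^k(s_{h'}^k)-b_n\big].
\end{aligned}\tag{3}
$$
The brackets are the *upper and lower targets*. At the visited state, then set $\overline V\leftarrow\min\{H,\max_a\overline Q\}$ and $\underline V\leftarrow\max\{0,\max_a\underline Q\}$, with maxima over $\mathcal A_h^k(s_h^k)$.

3. Discard every candidate with $\overline Q_h(s,a)<\underline V_h(s)$. ULCB-Hoeffding tests the estimates of index $k+1$, and Refined AMB tests those of index $k$.

In Section 3, ties are broken by an ordering of the actions drawn uniformly and independently for each $(s,h)$. By averaging, the lower bounds there also hold for any fixed ordering, after a relabeling of the actions.

**Tunings.** A *tuning* consists of deterministic $\eta_n\in[0,1]$ and $b_n\ge0$ with $\eta_1=1$. It may depend on $s,h,S,A,H$ and $K$. Define

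$$
\eta_i^n=\eta_i\prod_{j=i+1}^n(1-\eta_j),\qquad
\beta_n=\sum_{i=1}^n\eta_i^nb_i,\qquad
\|\eta^n\|^2=\sum_{i=1}^n(\eta_i^n)^2 .
$$

The weights $\eta_1^n,\dots,\eta_n^n$ sum to one. After $n\ge1$ updates of a triple, in episodes $k^1<\dots<k^n$, rule (3) gives

$$
W=2\beta_n+\sum_{i=1}^n\eta_i^n\,U^{k^i}_{h'}(s^{k^i}_{h'}),\tag{4}
$$

where $h'$ may depend on $i$.

**Definition 2.1.** A tuning is *calibrated* if $\beta_n\ge\frac H2\sqrt\iota\,\|\eta^n\|$ for all $n$.

Hoeffding's radius at level $e^{-\iota}$ for such a weighted average of variables in $[0,H]$ is $H\sqrt{\iota/2}\,\|\eta^n\|$. Every bonus that covers this radius is therefore calibrated. The *standard tuning* is $\eta_n=\frac{H+1}{H+n}$ and $b_n=2\sqrt{H^3\iota/n}$. It is the tuning of Zhang et al. (2026a) with failure probability $1/T$, and it is calibrated by Lemma B.1.

## 3 Tight Regret Bounds for ULCB-Hoeffding and Refined AMB

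All statements in this section apply to both algorithms. Section 3.1 gives the results, and Section 3.2 gives the framework behind the lower bounds.

### 3.1 Theoretical Results

Call $(s,h)$ *$d$-hard* if it has one optimal action and all its other actions have gap $d$. Call it *$z$-tied* if it has $z$ optimal actions and all its other actions have gap $1/2$.

**Theorem 3.1.** *Let $0<\Delta\le10^{-3}$.*

*(a) There is an MDP in which every $(s,h)$ is $\Delta$-hard and, for every calibrated tuning and every $K$,*
$$
\mathbb E[\mathrm{Regret}(T)]\ge c\min\{T\Delta,\ H^6SA\iota/\Delta\}.
$$

*(b) Let $z\in[A]$, with $z\ge2$ for Refined AMB. There is an MDP with one $\Delta$-hard state and $S-1$ $z$-tied states at each step such that, for every calibrated tuning and every $K$,*
$$
\mathbb E[\mathrm{Regret}(T)]\ge c\min\{T\Delta,\ H^6Sz\iota/\Delta\}.
$$

In (a), $\sum_hG_h=HS(A-1)/\Delta$ and $Z\le HS$. In (b), $Z\le HSz$ and $\sum_hG_h\le HA(1/\Delta+2S)$. For large $K$, the two bounds thus match the first and second terms of (1), respectively. Taking $A$ large in (a), or $S$ large and $\Delta$ small in (b), makes the other term negligible. Hence neither coefficient $H^5$ can be lowered, even if the other is raised to an arbitrary function of $H$.

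**Theorem 3.2.** *Under the standard tuning, the supremum of $\mathbb E[\mathrm{Regret}(T)]$ over MDPs is*
$$
\Theta\big(\min\{T,\sqrt{H^6SAT\iota}\}\big).
$$
*The lower bound holds for every calibrated tuning.*

**Remark.** Theorem 4.1 of Zhang et al. (2026a), with failure probability $1/T$, would give ULCB-Hoeffding expected regret $O(\sqrt{H^4SAT\iota})$. Theorem 3.2 contradicts this when $H$ is large and $T\ge H^6SA\iota$. The proof in their Appendix F.2 uses $\overline V_h^k(s_h^k)\le\overline Q_h^k(s_h^k,a_h^k)$. That inequality holds for a greedy action but can fail for a widest one. UCB-Hoeffding does attain $O(\sqrt{H^4SAT\iota})$ (Jin et al., 2018), so both elimination algorithms are worse by a factor of at least order $H$ in the worst case.

Although $H^5$ is necessary, (1) can be sharpened when the gaps are spread unevenly over the steps. Define

$$
\Phi=\sum_{h=1}^H\Big(\sum_{t=h}^H\sqrt{G_t}\Big)^2,\qquad
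\Psi=\sum_{h=1}^H\frac{\big(\sum_{t=h+1}^H\sqrt{Z_t}\big)^2}{\Delta_{\min,h}} .
$$

**Theorem 3.3.** *Under the standard tuning, on every MDP,*
$$
\mathbb E[\mathrm{Regret}(T)]=O\big(H^3\iota(\Phi+\Psi)+SAH^3\big).
$$

By Cauchy–Schwarz, $\Phi\le H^2\sum_hG_h$ and $\Psi\le H^2Z/\Delta_{\min}$, so Theorem 3.3 implies (1). The term $\Psi$ for ULCB-Hoeffding is due to Zhang et al. (2026a). The term $\Phi$, and the term $\Psi$ for Refined AMB, sharpen their bounds.

**Theorem 3.4.** *Under the standard tuning, the following hold for all sufficiently large $K$.*

*(a) Let $m_1,\dots,m_H\in[S-1]$ and $0<\Delta\le\min\{10^{-3},1/S\}$. There is an MDP with $m_h$ $\Delta$-hard states at step $h$, and all other states $1$-tied, on which $\mathbb E[\mathrm{Regret}(T)]\ge cH^3\iota\Phi$.*

*(b) Let $d_h\in(0,10^{-3}]$ and $z_h(s)\in[A]$ be arbitrary. There is an MDP in which $(1,h)$ is $d_h$-hard, and $(s,h)$ is $z_h(s)$-tied for $s\ge2$, on which $\mathbb E[\mathrm{Regret}(T)]\ge cH^3\iota\Psi$.*

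In (a), $G_h=\Theta(m_hA/\Delta)$. As $S$ varies, every positive profile $(G_h)$ therefore occurs, up to a common scale and constant factors.

### 3.2 A Barrier Framework for Lower Bounds

The argument has three parts: wide actions survive, widths stay above a barrier, and the algorithm cannot favor the optimal action until it discards one. The proofs are in Appendix C.

#### 3.2.1 Wide Actions Survive

An MDP is *flat* if its initial states are i.i.d., its transitions do not depend on the action, and $\max_ar_h(s,a)=1/2$ for all $(s,h)$. Then $V_h^\star\equiv(H-h+1)/2$ and $\Delta_h(s,a)=1/2-r_h(s,a)$. We may therefore choose the gaps and the transitions separately. Write $\mu_h(s)=\Pr(s_h=s)$, and let $\mathbb P_{s,h}f$ be the mean of $f$ at the next state.

**Lemma 3.1.** *On a flat MDP, for any tuning and all $(s,a,h,k)$:*

*(a) $U_h^k(s)\ge\min\{1/2,\ \min_{a'}W_h^k(s,a')\}$;*

*(b) if $W_h^k(s,a)\ge2\Delta_h(s,a)$, then $\overline Q_h^k(s,a)\ge\underline V_h^k(s)$.*

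#### 3.2.2 Widths Stay Above a Barrier

Given increments $\lambda_h(s)\ge0$, define $u_{H+1}=0$ and

$$
u_h(s)=\lambda_h(s)+\mathbb P_{s,h}u_{h+1},\qquad
C_h(s)=\{a:2\Delta_h(s,a)\le u_h(s)\}.
$$

For $L\in[K]$, call $u$ an *$L$-barrier* if $u\le1/16$ everywhere and each $(s,h)$ with $\lambda_h(s)>0$ satisfies one of the following conditions. We suppress the arguments $(s,h)$.

- **(B1)** The tuning is standard and $9L\mu\lambda^2\le H^3\iota|C|$.
- **(B2)** $7000L\mu\lambda^3\le H^2\iota|C|u$.

For Refined AMB, we also require $|C|\ge2$ wherever $\lambda>0$.

**Lemma 3.2.** *Let the MDP be flat, the tuning calibrated, and $u$ an $L$-barrier. With probability at least $3/4$, we have $W_h^k(s,a)\ge u_h(s)$ and $C_h(s)\subseteq\mathcal A_h^k(s)$ for all $(s,a,h)$ and all $k\le L$.*

#### 3.2.3 From Survival to Regret

The rewards at a state cancel from its widths in (4). Until an action is discarded there, the selection rule treats optimal and suboptimal actions alike.

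**Lemma 3.3.** *In the setting of Lemma 3.2, suppose that $(s,h)$ is $d$-hard and $u_h(s)\ge2d$. Then the visits to $(s,h)$ contribute at least $L\mu_h(s)d/4$ to (2).*

It remains to choose the transitions. For the first term of (1), we use a chain of hard states that leaks into an absorbing state. Later steps receive fewer visits and so have larger bonuses, which compensates for their shorter remaining horizon. All steps of the chain then stay undecided together.

## 4 A Counterexample for the Original AMB

The original AMB follows the description of Refined AMB with one change. After each update (3), it replaces $\overline Q$ by $\min\{H,\overline Q\}$ and $\underline Q$ by $\max\{0,\underline Q\}$. It uses the standard step sizes and the bonus $b_n=\sqrt{\kappa H^3/n}$, where $\kappa$ is a constant multiple of $\log(SAK/\delta)$ and $\delta$ is the failure probability. The next theorem allows any tie-breaking rule and either timing of the elimination test.

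**Theorem 4.1.** *For every sufficiently large $H$, there is an MDP $\mathcal M_H$ with $A=2$, $S=2H^{14}+3$, a fixed initial state and $\Delta_{\min}\ge H^{-3}$ that has the following property. For every $\kappa\ge100\log H$, with probability at least*
$$
(1-1/H)\,H^{-1400\kappa/H},
$$
*the original AMB discards the optimal initial action within $\kappa H^{35}$ episodes. On this event, $\mathrm{Regret}(T)\ge(K-\kappa H^{35})/H^3$.*

Fix any bonus constant and take $\delta\ge1/T$. In both regimes below, $\kappa=\Theta(\log K)$ for large $K$, with constants independent of $H$.

- **Failure with high probability.** With $H=\lceil\log^2K\rceil$, the regret is $\Omega(K/\log^6K)$ with probability $1-o(1)$. Theorem 1.1 of Xu et al. (2021) asserts that, with high probability, it is polylogarithmic in $K$ on these MDPs.
- **Failure on a fixed MDP.** For each $\varepsilon>0$, a single $\mathcal M_H$ gives expected regret at least $K^{1-\varepsilon}$ for all large $K$.

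Truncation at zero erases accumulated negative bonuses, so a few lucky transitions can push a lower estimate above the true value. If the upper estimate is held near $H$, that interval becomes narrower and the action is no longer played. The error then passes to the previous step, where it eliminates the optimal action. Appendix E gives the construction.

## 5 Conclusion

Neither a new analysis nor a calibrated retuning can lower the factor $H^5$ for ULCB-Hoeffding or Refined AMB. Their worst-case regret is of order $\sqrt{H^6SAT\iota}$ for large $T$, and the truncation removed by Zhang et al. (2026a) was a real defect of AMB. Our lower bounds are specific to these algorithms. They do not cover greedy selection, as in UCB-Hoeffding, or variance-based bonuses.

---

Appendix A discusses related work, and Appendix B states the known results that we use. Appendices C and D prove the lower and upper bounds of Section 3. Appendix E proves Theorem 4.1.

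## A Related Work

**Gap-Dependent Upper Bounds.** Simchowitz and Jamieson (2019) introduced the clipping of small bonuses. Dann et al. (2021) allowed general clipping thresholds, and Xu et al. (2021) applied clipping to interval widths. Yang et al. (2021) propagated weighted errors through Q-learning, and Zhang et al. (2026a) did so separately for each state-action pair. Appendix D combines these tools, with thresholds optimized step by step.

**Lower Bounds for Classes of Algorithms.** Simchowitz and Jamieson (2019) showed that standard optimistic algorithms pay $S/\Delta_{\min}$, by placing many uncertain states after one small gap. Our examples with tied states use their idea at many steps at once. Lykouris et al. (2019) proved an exponential lower bound for *uniform* sampling among surviving actions, which the widest-interval rule was designed to avoid. Li et al. (2024) and Zhang et al. (2026c) give algorithm-specific lower bounds in discounted and linear settings.

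**Step Sizes.** The tradeoff between stale targets and effective sample size motivates the step size of Jin et al. (2018) and the correction of Ménard et al. (2021). Condition (B2) turns that tradeoff into a lower bound on the widest interval.

## B General Lemmas

**Lemma B.1** (Jin et al., 2018, Lemma 4.1). *For $\eta_n=\frac{H+1}{H+n}$,*
$$
\frac1{\sqrt n}\le\sum_{i=1}^n\frac{\eta_i^n}{\sqrt i}\le\frac2{\sqrt n},\qquad
\|\eta^n\|^2\le\max_i\eta_i^n\le\frac{2H}n,\qquad
\sum_{n\ge i}\eta_i^n=1+\frac1H.
$$

The intervals are *valid* if $\underline Q\le Q^\star\le\overline Q$ and $\underline V\le V^\star\le\overline V$ in every episode.

**Lemma B.2** (Zhang et al., 2026a, Lemmas F.1, F.2 and G.1, and Theorem G.1). *Under the standard tuning, the intervals of ULCB-Hoeffding and of Refined AMB are valid with probability at least $1-1/T$.*

Lemma B.2 is used only for the upper bounds, and it does not depend on the step that we identified in their worst-case proof. We also use the Azuma–Hoeffding inequality and the following bound for a binomial variable $X$, obtained by applying Markov's inequality to $2^X$:

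$$
\Pr(X\ge\nu)\le2^{-\nu}e^{\mathbb EX}.\tag{5}
$$

## C Proofs of the Lower Bounds

### C.1 Proofs of the Lemmas in Section 3.2

**Proof of Lemma 3.1.** Write $\overline e=\overline Q-Q^\star$ and $\underline e=Q^\star-\underline Q$, and use the same notation for the errors of the $V$-estimates. We claim that $\overline e\ge\underline e\ge0$ always. This holds initially because all optimal values lie in $[0,H/2]$.

Suppose that it holds through index $k$. Then no optimal action has been discarded, so every step skipped by an update in episode $k$ earns $1/2$. The errors of the two targets are therefore
$$
\overline e(s_{h'}^k)+b_n\ge\underline e(s_{h'}^k)+b_n\ge0 .
$$
The claim passes to the new $Q$-estimates by averaging. For an optimal action $a^\star$, the new $V$-estimates satisfy
$$
\overline V-V^\star\ge\min\{H-V^\star,\overline e(a^\star)\}\ge\min\{V^\star,\underline e(a^\star)\}\ge V^\star-\underline V\ge0 .
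$$
This proves the claim.

For (a), if $\overline V=H$ or $\underline V=0$, then $U\ge\min\{H-V^\star,V^\star\}\ge1/2$. Otherwise $\overline V$ and $\underline V$ are maxima over the same set of actions, so $U$ is at least the width of the action attaining $\underline V$.

For (b), we have $\overline e\ge W/2\ge\Delta_h(s,a)$, so $\overline Q\ge V^\star\ge\underline V$. ∎

**Proof of Lemma 3.2.** Let $\phi_k=2-k/L$, which decreases and lies in $[1,2]$ for $k\le L$.

*Step 1: the good event.* For each $(s,h)$ with $\lambda>0$, fix a condition that it satisfies and set
$$
(J,\nu)=\Big(L,\ \frac{4H^3\iota|C|}{9\lambda^2}\Big)\ \text{under (B1)},\qquad
(J,\nu)=\Big(\frac{12L\lambda}{u},\ \frac{H^2\iota|C|}{144\lambda^2}\Big)\ \text{under (B2)}.
$$
In both cases $\nu\ge4J\mu$. Since $\lambda\le1/16$ and $H\ge2$, we also have $\nu\ge7\iota$. We require that, for each $k\le L$, at most $\nu$ of the episodes in $[k-J,k)$ visit $(s,h)$. State trajectories are i.i.d., so by (5) each requirement fails with probability at most $2^{-\nu}e^{\nu/4}\le e^{-3\iota}$.

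Next fix $(s,a,h)$. Let $X_i$ be $\phi_{k^i}u_{h'}(s_{h'}^{k^i})$ minus its conditional mean given the history up to the visit $(k^i,h)$. Set $X_i=0$ if the $i$-th update does not occur by episode $L$. These are martingale differences bounded by $1/8$. We require
$$
\sum_{i\le n}\eta_i^nX_i\ge-\sqrt\iota\,\|\eta^n\|\qquad\text{for all }n\le K.
$$
Each requirement fails with probability at most $e^{-32\iota}$. The total failure probability is at most $2SATe^{-3\iota}\le1/4$. Assume from now on that all requirements hold.

*Step 2: the induction hypothesis.* We prove by induction on $k\le L$ that
$$
W_h^k(s,a)\ge\phi_ku_h(s)\quad\text{for all }(s,a,h).\tag{6}
$$
The case $k=1$ is clear. Suppose that (6) holds at all indices $j\le k$. Lemma 3.1 then gives $U_h^j\ge\phi_ju_h$ and $C_h(s)\subseteq\mathcal A_h^j(s)$ for $j\le k$. In particular, (6) implies the lemma.

It also follows that, in these episodes, Refined AMB skips only states with $\lambda=0$. At such a state, $u$ equals its mean at the next step. By optional stopping, the conditional mean of $u_{h'}(s_{h'})$ after an update at $(s,h)$ is $\bar u:=\mathbb P_{s,h}u_{h+1}$. For ULCB-Hoeffding this is immediate.

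Calibration gives $\beta_n\ge\sqrt\iota\,\|\eta^n\|\ge\eta_n$. Thus, after $n\ge1$ updates in episodes at most $k$, (4) yields
$$
W\ge\beta_n+\bar u\sum_i\eta_i^n\phi_{k^i}
=\beta_n+\phi_k\bar u+\frac{\bar u}{L}\sum_i\eta_i^n(k-k^i).\tag{7}
$$

*Step 3: some candidate is wide.* Fix $(s,h)$ with $\lambda>0$. We claim that some $a'\in C$ satisfies
$$
W_h^k(s,a')\ge3\lambda+\phi_k\bar u.\tag{8}
$$
An action with no updates has width $H$ and satisfies (8). By (7), so does an action whose count $n$ has $\beta_n\ge3\lambda$. Assume, then, that every action of $C$ has $n\ge1$ and $\beta_n<3\lambda$.

Under (B1), Lemma B.1 gives $\beta_n\ge2\sqrt{H^3\iota/n}$. Every action of $C$ then has more than $\nu/|C|$ updates, which the good event excludes.

Under (B2), view the weights $(\eta_i^n)_i$ of each action of $C$ as a probability distribution on past episodes. These distributions have disjoint supports. By calibration, their average $\pi$ satisfies
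$$
\|\pi\|_2^2\le\frac{36\lambda^2}{H^2\iota|C|}=\frac1{4\nu}.
$$
The window $[k-J,k)$ contains at most $\nu$ visits, so by Cauchy–Schwarz its $\pi$-mass is at most $1/2$. This has two consequences. First, $J<L$, so $\lambda<u/12$ and $\bar u\ge u/2$. Second, some $a'\in C$ has $\sum_i\eta_i^n(k-k^i)\ge J/2$. For this action, the last term of (7) is at least $6\lambda\bar u/u\ge3\lambda$. This proves (8).

*Step 4: the inductive step.* A triple that is not updated in episode $k$ retains (6), since $\phi$ decreases. Suppose that $(s,a,h)$ receives its $n$-th update in episode $k$. If $\beta_n\ge2\lambda$, then (7) gives $W^{k+1}\ge2\lambda+\phi_k\bar u\ge\phi_ku$.

Otherwise $\lambda>0$ and $\eta_n\le\beta_n<2\lambda$. The action $a$ was a widest candidate, so (8) gives $W_h^k(s,a)\ge\phi_ku+\lambda$. Since $\phi_ku+\lambda\le1/2$,
$$
W_h^{k+1}(s,a)\ge(1-\eta_n)W_h^k(s,a)\ge(1-2\lambda)(\phi_ku+\lambda)\ge\phi_ku.
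$$
In both cases (6) holds at index $k+1$. ∎

**Proof of Lemma 3.3.** Draw all state trajectories in advance, which is possible because transitions ignore actions. Condition on them and on the tie-breaking orders at steps after $h$. This determines all estimates and candidate sets at those steps, and hence the inputs $U$ to (4) at $(s,h)$.

Consider an auxiliary process at $(s,h)$ that uses these inputs, plays a widest action at each visit, and never discards an action. It does not involve the rewards at $(s,h)$. Its law is invariant under permutations of the actions, so each of its actions is uniformly distributed. The algorithm agrees with this process as long as $\mathcal A_h^k(s)=\mathcal A$. Therefore
$$
\Pr\big(s_h^k=s,\ \mathcal A_h^k(s)=\mathcal A,\ a_h^k\text{ is optimal}\big)\le\mu_h(s)/A .
$$

Here $C_h(s)=\mathcal A$, and $s_h^k$ is independent of $\mathcal A_h^k(s)$. For $k\le L$, Lemma 3.2 thus gives $\Pr(s_h^k=s,\ \mathcal A_h^k(s)=\mathcal A)\ge3\mu_h(s)/4$. Each of the first $L$ episodes therefore plays a suboptimal action at $(s,h)$ with probability at least $\mu_h(s)/4$. ∎

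### C.2 Proof of Theorem 3.1

All MDPs below are flat, with the gaps prescribed in the theorem being proved. It suffices to specify their state processes.

A *leaky chain* has parameters $m_h\in[S-1]$ and $1=q_1\ge\dots\ge q_H>q_{H+1}=0$. The states $1,\dots,m_h$ are *live* at step $h$, and state $S$ is absorbing. The initial state is a uniform live state. From a live state at step $h$, the process moves to a uniform live state with probability $q_{h+1}/q_h$, and to $S$ otherwise. All other states lead to $S$.

The live states will be $\Delta$-hard. Set $\lambda=0$ at all other states, and at live states set
$$
\lambda_h=2\Delta(1-q_{h+1}/q_h).
$$
Then every live state has $u_h=2\Delta$, $C_h=\mathcal A$ and $\mu_h=q_h/m_h$. If $u$ is an $L$-barrier, Lemma 3.3 gives
$$
\mathbb E[\mathrm{Regret}(T)]\ge\frac{L\Delta}4\sum_hq_h.\tag{9}
$$

**(a)** Write $j=H-h+1$. Take $m_h=S-1$ and $q_h=(j/H)^3$. Then $\lambda_h\le6\Delta/j$, so
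$$
\frac{\mu\lambda^3}{u}\le\frac{108\Delta^2}{H^3(S-1)}.
$$
Condition (B2) holds for
$$
L=\min\Big\{K,\ \Big\lfloor\frac{H^5(S-1)A\iota}{10^6\Delta^2}\Big\rfloor\Big\}\ge1.
$$
Since $\sum_hq_h\ge H/4$, (9) proves (a).

**(b)** Let state $1$ be the hard state. Draw the states independently across steps, with mass $1/2$ on state $1$ and the remaining mass uniform. Put $\theta=18\Delta/H^{3/2}$. Set $\lambda_h(1)=0$, and $\lambda_h(s)=\theta\sqrt j$ for $s\ge2$, where again $j=H-h+1$. Then $u\le18\Delta\le1/16$.

At a tied state, $|C|\ge z$ and $u_h\ge\frac\theta2\sum_{i\le j}\sqrt i\ge\theta j^{3/2}/3$. Hence $\lambda^3/u\le3\theta^2$, and (B2) holds for
$$
L=\min\Big\{K,\ \Big\lfloor\frac{H^5(S-1)z\iota}{4\cdot10^6\Delta^2}\Big\rfloor\Big\}\ge1.
$$
For $h\le H/2$, we have $u_h(1)\ge\theta(H/2)^{3/2}/3\ge2\Delta$. Lemma 3.3 gives expected regret at least $\lfloor H/2\rfloor L\Delta/8$, which proves (b). ∎

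The lower bound of Theorem 3.2 follows from (a) with $\Delta=10^{-3}\min\{1,\sqrt{H^6SA\iota/T}\}$.

### C.3 Proof of Theorem 3.4

For fixed MDP parameters, each $L$ below is $O(\log K)$. Hence $L\le K$ for large $K$.

**(a)** Let $Y_h=\sum_{t\ge h}\sqrt{m_t}$, and take the leaky chain with $q_h=Y_h^2/Y_1^2$. Then $\lambda_h\le4\Delta\sqrt{m_h}/Y_h$, so $\mu\lambda^2\le16\Delta^2/Y_1^2$. Condition (B1) holds for $L=\lfloor H^3\iota AY_1^2/(144\Delta^2)\rfloor$. By (9),
$$
\mathbb E[\mathrm{Regret}(T)]\ge cH^3\iota\,\frac A\Delta\sum_hY_h^2 .
$$
Finally, $G_h\le A(m_h/\Delta+2S)\le3Am_h/\Delta$, so $\Phi\le3(A/\Delta)\sum_hY_h^2$.

**(b)** Let $\zeta_t(s)$ be the contribution of state $s$ to $Z_t$, and let $Z_t'=\sum_{s\ge2}\zeta_t(s)$. Then $Z_t'\ge Z_t/2$. Draw the states independently across steps, with $\mu_t(1)=1/2$ and $\mu_t(s)=\zeta_t(s)/(2Z_t')$ for $s\ge2$. If $Z_t'=0$, put all the mass on state $1$.

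We use a separate barrier for each step $h$ with $X_h:=\sum_{t>h}\sqrt{Z_t'}>0$. Put $\theta=4d_h/X_h$. Set $\lambda_t(s)=\theta\sqrt{Z_t'}$ if $t>h$, $s\ge2$ and $\zeta_t(s)>0$, and set $\lambda_t(s)=0$ otherwise. Then $u\le4d_h$ and $u_h(1)=2d_h$.

Wherever $\lambda>0$, we have $|C|\ge\zeta$ and $\mu\lambda^2=\zeta\theta^2/2$. For Refined AMB, $\zeta\ge2$ there. Thus (B1) holds for $L=\lfloor H^3\iota X_h^2/(72d_h^2)\rfloor$. By Lemma 3.3, step $h$ contributes at least $Ld_h/8\ge cH^3\iota X_h^2/d_h$ to (2). Since $d_h=\Delta_{\min,h}$, summing over $h$ proves (b). ∎

## D Proofs of the Upper Bounds

### D.1 Auxiliary Lemmas

This subsection is deterministic and applies to all three algorithms. Assume the standard step sizes and $b_n=B/\sqrt n$ with $B\ge H$. Fix a set of state-step pairs that is closed under transitions and on which the intervals are valid. Suppose that it has at most $\sigma$ state-action pairs at each step. We consider only updates in this set.

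For an update $v=(k,h)$, let $W(v)$, $U(v)$ and $\Delta(v)$ be the widths and the gap at the visited state and action. Let $n(v)$ be the number of earlier updates of its triple. Call $v$ *exceptional* in any of three cases:

- $n(v)=0$;
- the state's candidate set has shrunk since its previous update;
- some current candidate has $\overline Q_h^k<\underline V_h^k$.

Each case occurs at most $A$ times for a given $(s,h)$, since a candidate in the third case is discarded at the end of the episode. There are thus at most $3\sigma$ exceptional updates per step. Put $D(v)=H$ if $v$ is exceptional, and $D(v)=W(v)$ otherwise.

The first lemma adapts inequalities of Xu et al. (2021) and Zhang et al. (2026a).

**Lemma D.1.** *At every update $v$, we have $U(v)\le D(v)$, and every current candidate has gap at most $2D(v)$.*

*Proof.* The exceptional case is trivial. Otherwise, the $V$-estimates were computed from the current candidate set. If $\hat a$ maximizes $\overline Q$ on this set, then $U(v)\le W(\hat a)\le W(v)$. Any candidate $a$ has $\overline Q(a)\ge\underline V$, so its gap is at most
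$$
\overline V-\underline Q(a)=U(v)+\big(\underline V-\overline Q(a)\big)+W(a)\le2W(v).\qquad∎
$$

Define a matrix $M$ indexed by updates. Let $v_1,\dots,v_n$ be the earlier updates of the triple of $v$. Set $M(v,v')=\eta_i^n$ if $v'$ is the update following $v_i$ in its episode, and set all other entries to zero. Truncation can only reduce widths, so (4) holds with "$\le$" for the original AMB as well. Lemmas B.1 and D.1 therefore give
$$
D(v)\le\frac{4B}{\sqrt{n(v)}}+(MD)(v)\qquad\text{for non-exceptional }v.\tag{10}
$$

**Lemma D.2.** *Let $f\ge0$, and let $\epsilon_t\ge0$ satisfy $\sum_{t\ge h}\epsilon_t\le1/2$. Suppose that $(1-\epsilon_t)D\le f+MD$ at every update at every step $t\ge h$. For any set $I$ of updates at step $h$, there are weights $w(v)\in[0,3]$, supported on steps $t\ge h$, such that*
$$
\sum_{v\in I}D(v)\le2\sum_vw(v)f(v).
$$
*At step $h$, the weights equal the indicator $\mathbf 1_I$. For any $\sigma'$ triples at one step, their non-exceptional updates satisfy*
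$$
\sum_v\frac{w(v)}{\sqrt{n(v)}}\le2\sqrt{3\sigma'|I|}.\tag{11}
$$

*Proof.* The matrix $M$ strictly increases the step, and $\prod_t(1-\epsilon_t)\ge1/2$. Backward induction gives $D\le2\sum_{j\ge0}M^jf$. Take $w=\sum_{j\ge0}\mathbf 1_IM^j$.

The row sums of $M$ are at most one, so the total weight at each step is at most $|I|$. Each update directly follows at most one update in its episode. By Lemma B.1, the column sums are therefore at most $1+1/H$. Induction on the step gives $w\le(1+1/H)^H\le3$.

For one triple, let $w_n$ be the weight of its update with count $n\ge1$. Since $w_1+\dots+w_n\le3n$,
$$
\sum_n\frac{w_n}{\sqrt n}\le\sqrt3\sum_{n:w_n>0}\frac{w_n}{\sqrt{w_1+\dots+w_n}}\le2\sqrt{3\sum_nw_n}.
$$
Cauchy–Schwarz over the triples proves (11). ∎

**Lemma D.3.** *For any set $I$ of updates at one step,*
$$
\sum_{v\in I}U(v)\le50BH\sqrt{\sigma|I|},\qquad\sum_{v\in I}\Delta(v)\le100BH\sqrt{\sigma|I|}.
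$$

*Proof.* If $|I|\le\sigma$, use $U,\Delta\le H$. Otherwise apply Lemma D.2 with $\epsilon_t=0$. By (10), we may take $f=H$ at exceptional updates and $f=4B/\sqrt n$ at the others. This gives
$$
\sum_{v\in I}D(v)\le18\sigma H^2+28BH\sqrt{\sigma|I|}\le50BH\sqrt{\sigma|I|}.
$$
Lemma D.1 completes the proof. ∎

### D.2 Proofs of Theorems 3.2 and 3.3

Take the whole MDP as the closed set, with $\sigma=SA$ and $B=2\sqrt{H^3\iota}$. By Lemma B.2, the event that the intervals are invalid contributes at most $H$ to (2). Assume that they are valid. Then every suboptimal play is an update.

Summing Lemma D.3 over the steps bounds the total gap by $100BH^2\sqrt{SAK}=200\sqrt{H^6SAT\iota}$. Together with $\mathrm{Regret}(T)\le T$, this completes the proof of Theorem 3.2.

For Theorem 3.3, give each triple an *effective gap* $\gamma$. It equals the true gap, except that in Refined AMB a unique optimal action receives the least positive gap at its state. At step $t$, exactly $Z_t$ triples have $\gamma=0$, and the others satisfy $\sum1/\gamma\le2G_t$. Refined AMB updates only states with at least two candidates, so Lemma D.1 gives $\gamma(v)\le2D(v)$ for both algorithms.

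Fix $h$ with $G_h>0$, since the other steps contribute nothing to (2). Let $I$ be the set of suboptimal plays at step $h$, and put
$$
R_h=\sum_{v\in I}\Delta(v),\qquad Y=\sum_{t\ge h}\sqrt{G_t},\qquad\epsilon_t=\frac{\sqrt{G_t}}{2Y}.
$$
Set $f=H$ at exceptional updates. At any other update at step $t$, set
$$
f(v)=\frac{4B}{\sqrt{n(v)}}\ \mathbb I\Big[\frac{4B}{\sqrt{n(v)}}>\frac{\epsilon_t\gamma(v)}2\Big].
$$
A bonus removed by the indicator is at most $\epsilon_tD(v)$. Hence (10) gives the hypothesis of Lemma D.2.

For a triple with $\gamma>0$, the indicator requires $\sqrt n<8B/(\epsilon_t\gamma)$. Its non-exceptional values of $f$ therefore sum to at most $64B^2/(\epsilon_t\gamma)$. Triples with $\gamma=0$ have no weight at step $h$, and (11) controls them at later steps. Since $\sum_{t\ge h:G_t>0}G_t/\epsilon_t=2Y^2$, we obtain
$$
R_h\le4\Big(9SAH^2+768B^2Y^2+14B\sqrt{|I|}\sum_{t>h}\sqrt{Z_t}\Big).
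$$
Substituting $|I|\le R_h/\Delta_{\min,h}$ and solving for $R_h$ gives
$$
R_h=O\Bigg(SAH^2+B^2Y^2+\frac{B^2\big(\sum_{t>h}\sqrt{Z_t}\big)^2}{\Delta_{\min,h}}\Bigg).
$$
Summing over $h$ proves Theorem 3.3. ∎

## E Proof of Theorem 4.1

Throughout, $H$ exceeds a universal constant. Put
$$
q=H^{-3},\quad m=H^{14},\quad B=\sqrt{\kappa H^3},\quad n_0=\lceil\kappa H\rceil,\quad N=H^{13}n_0,\quad N'=H^{20}N .
$$
Then $b_n\ge H$ for $n<n_0$, $b_n\le H/2$ for $n\ge4n_0$, and $b_N\le H^{-11/2}$. The notation $o(q)$ refers to $H\to\infty$, uniformly in $\kappa$.

### E.1 The MDP

The states are $s_0,g,x,y_1,\dots,y_m,z_1,\dots,z_m$. Every episode starts at $s_0$, whose actions are $a^\star$ and $a^\circ$. At all other states the two actions are identical.

| State (action) | Steps | Reward | Next state |
|---|---|---|---|
| $s_0\ (a^\star)$ | $1$ | $0$ | a uniform $y_j$ with probability $4q$, otherwise $g$ |
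| $s_0\ (a^\circ)$ | $1$ | $q(H-4)$ | $x$ with probability $q$, otherwise $g$ |
| $y_j$ | $2$ | $1$ | $g$ |
| $x$ | $2$ | $1$ | $g$ with probability $1/H$, otherwise a uniform $z_j$ |
| $g$ | $\ge2$ | $1$ | $g$ |
| $z_j$ | $\ge3$ | $0$ | $z_j$ |

Unlisted state-step pairs are unreachable, and we make them absorbing with reward zero. We have $V_2^\star(g)=V_2^\star(y_j)=H-1$ and $V_2^\star(x)<2$. Hence
$$
Q_1^\star(s_0,a^\star)=H-1,\qquad Q_1^\star(s_0,a^\circ)=H-1-3q+qV_2^\star(x)<H-1-q .
$$
The only positive gap is that of $a^\circ$, and it exceeds $q$.

### E.2 The Favorable Event

Draw in advance an independent sequence of next states for each action at $s_0$. For each action at $x$, draw a sequence of coins with success probability $1/H$, where a success leads to $g$. Draw also an independent sequence of uniform labels in $[m]$, used when the coin fails. For either action at $s_0$, let $\xi_i$ indicate that its $i$-th next state is not $g$, and put $\bar\xi_n=\sum_i\eta_i^n\xi_i$. Consider four events.

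- $\mathcal E_1$: for both actions at $s_0$ and all $n\le N'$, we have $|\bar\xi_n-\mathbb E\xi_1|\le b_n/H$.
- $\mathcal E_2$: each $y_j$ occurs fewer than $n_0/2$ times in the first $N$ draws of $a^\star$. For each action at $x$, each label occurs fewer than $n_0/2$ times in the first $N+1$ draws.
- $\mathcal E_3$: at most $3n_0$ of the first $H^3n_0$ draws of $a^\circ$ equal $x$.
- $\mathcal E_4$: for each action at $x$, some coin with index in $(4n_0,5n_0]$ succeeds, and the first such coin begins a run of $\ell=\lceil700\kappa/H\rceil$ successes.

Hoeffding's inequality and Lemma B.1 give $\Pr(\mathcal E_1^c)\le4N'e^{-\kappa}$. By (5), $\Pr(\mathcal E_2^c)\le3me^{-n_0/4}$ and $\Pr(\mathcal E_3^c)\le e^{-n_0}$. Since $\kappa\ge100\log H$, these bounds sum to at most $1/(2H)$. The event $\mathcal E_4$ is independent of the other three, and
$$
\Pr(\mathcal E_4)\ge(1-e^{-\kappa})^2H^{-2(\ell-1)} .
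$$
All four events thus hold with probability at least $(1-1/H)H^{-1400\kappa/H}$. We assume them from now on, and follow the algorithm through the $(N+1)$-th play of $a^\circ$.

### E.3 The Optimal Action Is Discarded

**Part 1: Only $a^\star$ can be discarded.** At $g$, $y_j$ and $z_j$, transitions are deterministic and both actions are optimal. By induction, their intervals are valid and no action is discarded there. Each such state-step pair keeps $\overline V=H$ and $\underline V=0$ while it has fewer than $n_0$ visits, because all its bonuses are at least $H$.

By $\mathcal E_2$, we therefore have $\overline V_3(z_j)=H$ throughout. Every upper target at $x$ is then at least $H-1$, and every lower target is at most $H-1$. Thus
$$
\underline Q_2(x,a)\le H-1\le\overline Q_2(x,a)\le H.\tag{12}
$$
No action is discarded at $x$, so all updates use one-step targets.

The same reasoning gives $\underline Q_1(s_0,a^\star)\le H-1\le\overline Q_1(s_0,a^\star)$. Put $\rho=H-1+q(H-4)<H$. The upper targets of $a^\circ$ are at least $\rho$, and its lower targets are at most $\rho-b_{N+1}$. Hence $a^\circ$ always passes the elimination test, and
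$$
W_1(s_0,a^\circ)\ge b_{N+1}.\tag{13}
$$

**Part 2: A false lower bound persists at $x$.** We first show that the lower estimates at $g$ are nondecreasing in time. Consider the recursion
$$
Q_0=0,\qquad Q_n=\max\{0,(1-\eta_n)Q_{n-1}+\eta_nt_n\}
$$
with nondecreasing targets $t_n$. Induction gives $Q_{n-1}\le Q_n\le\max\{0,t_n\}$. Since $b_n$ decreases, backward induction on the step proves the claim.

Apply Lemma D.3 to the chain $g$, with $\sigma=2$. By monotonicity, after $\tau$ visits to $(g,3)$,
$$
H-2-\underline V_3(g)\le50BH\sqrt{2/\tau}.
$$
By $\mathcal E_3$, once $x$ has more than $3n_0$ visits, we have $\tau\ge H^3n_0/2$. The right side is then at most $100\sqrt H$. Every lower target in a run from $\mathcal E_4$ is consequently at least
$$
H-1-100\sqrt H-H/2\ge H/4 .
$$
The run ends by index $6n_0$, so its step sizes are at least $1/(7\kappa)$. Because of the truncation, $\underline Q\ge0$ when the run starts. When it ends,
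$$
\underline Q_2(x,a)\ge\big(1-e^{-\ell/(7\kappa)}\big)\frac H4\ge\big(1-e^{-100/H}\big)\frac H4\ge12 .
$$

Within $12n_0$ visits to $x$, one action completes its run, and at that moment its width is at most $H-12$. The smaller of the two widths at $x$ never increases, since only a widest action is updated. Together with (12), this gives
$$
\underline V_2(x)\ge11\quad\text{after }12n_0\text{ visits to }x.\tag{14}
$$

**Part 3: Estimates at $s_0$.** Truncation can only lower $\overline Q$ and raise $\underline Q$ relative to the weighted averages of their targets. For either action and $N\le n\le N'$, Lemmas B.1 and D.3 give
$$
\sum_{i\le n}\eta_i^n(1-\xi_i)U_2^{k^i}(g)\le\frac{2H}n\cdot50BH\sqrt{2n}\le142H^2b_N=o(q).
$$
The bonus $\beta_n\le2b_N$ and the deviation $H|\bar\xi_n-\mathbb E\xi_1|\le b_N$ are also $o(q)$. We derive four estimates.

*(i) After $N$ plays of $a^\circ$.* The first $12n_0$ visits to $x$ have total weight at most $24Hn_0/N=o(q)$. By (12) and (14),
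$$
\begin{aligned}
\underline Q_1(s_0,a^\circ)&\ge q(H-4)+(1-q)(H-1)+11q-o(q)\ge H-1+7q,\\
\overline Q_1(s_0,a^\circ)&\le q(H-4)+(1-q)(H-1)+qH+o(q)\le H-1+qH .
\end{aligned}
$$
In particular, $W_1(s_0,a^\circ)\le qH$.

*(ii) After $n\in[N,N']$ plays of $a^\star$.* Since $\overline V_2(y_j)\le H$,
$$
\overline Q_1(s_0,a^\star)\le H-1+4q+o(q)\le H-1+5q .
$$

*(iii) After $n<N$ plays of $a^\star$, its width exceeds $qH$.* This is clear for $n=0$. For $n\ge1$, the event $\mathcal E_2$ ensures that all lower estimates used from the states $y_j$ are zero. The $i$-th lower target is therefore at most $(1-\xi_i)\max\{0,H-1-b_n\}$. These bounds are nonnegative, so their weighted average also dominates the truncated recursion:
$$
\underline Q_1(s_0,a^\star)\le(1-\bar\xi_n)\max\{0,H-1-b_n\}.
$$
If $b_n\ge1$, this is at most $H-2$. If $b_n<1$, then by $\mathcal E_1$ it is at most
$$
(1-4q+b_n/H)(H-1-b_n)\le H-1-4q(H-2).
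$$
In both cases the claim follows from $\overline Q_1(s_0,a^\star)\ge H-1$.

*(iv) After $N'$ plays of $a^\star$.* Apply Lemma D.3 to $g$ and the states $y_j$, with $\sigma\le4m$. This gives
$$
W_1(s_0,a^\star)\le4b_{N'}+\frac{2H}{N'}\cdot50BH\sqrt{4mN'}\le\frac{204\,b_N}{H}<b_{N+1}.
$$

**Part 4: Conclusion.** By (13) and (iv), $a^\star$ is played at most $N'$ times before the $(N+1)$-th play of $a^\circ$. That play thus occurs in an episode $k\le N'+N+1\le\kappa H^{35}$.

Suppose that $a^\star$ is still a candidate in episode $k$. The selection rule and (i) give $W_1^k(s_0,a^\star)\le qH$. By (iii), $a^\star$ has been played at least $N$ times. Then (i) and (ii) give
$$
\overline Q_1^k(s_0,a^\star)\le H-1+5q<H-1+7q\le\underline V_1^k(s_0).
$$
Under either timing of the test, $a^\star$ is discarded by the end of episode $k$. The estimates at $s_0$ are then frozen, and $a^\circ$ remains the only candidate. Each later episode has regret at least $q=H^{-3}$. ∎
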